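\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reduction of Gaussian partial sampling to full sampling, with error bounds and KL moduli for squared F-norm regularized factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
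We show that the solution of a nuclear norm regularized least squares problem with $p$ Gaussian measurements also solves a fully sampled problem whose noise is almost Gaussian: after rescaling, its density is at most $2\sqrt{\pi p}$ times the standard normal density. This comparison applies to all events, all dimensions and all convex semialgebraic regularizers. We use it to settle the Kurdyka--\L ojasiewicz (KL) property of the squared F-norm regularized factorization on its global minimizer set, under noisy Gaussian partial sampling and for every factorization rank not below the solution rank. For arbitrary sample size, true matrix and parameter $\lambda$, the KL inequality of exponent $1/2$ holds with high probability with inverse polynomial modulus and radius. Above the recovery threshold of the nuclear norm, and for $\lambda$ between the noise and signal levels, the minimizers have the true rank, their spectral norm error is $O(\lambda)$, and the modulus has the optimal order $\lambda$. An example shows that a small restricted isometry constant alone does not give the exponent $1/2$.
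\end{abstract}

\section{Introduction}

Suppose that a matrix $M^*\in\R^{n\times m}$ of rank $r^*$ is to be estimated from $y=\A(M^*)+\omega$, where $\A\colon\R^{n\times m}\to\R^p$ is linear and $\omega$ is noise. A standard estimator is the solution $\Xh$ of
\begin{equation}\label{cvx}
\min_{X\in\R^{n\times m}}\Big\{\frac12\|\A(X)-y\|^2+\lambda\|X\|_*\Big\},\qquad\lambda>0.
\end{equation}
At large scale it is computed from the factorized problem
\begin{equation}\label{fac}
\min_{U\in\R^{n\times r},\,V\in\R^{m\times r}}
\Big\{\Phi_\lambda(U,V):=\frac12\|\A(UV^\T)-y\|^2+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)\Big\}.
\end{equation}
Near the set $\mathcal W_\lambda$ of global minimizers, first-order methods for \eqref{fac} converge linearly if the KL inequality of exponent $1/2$ holds, that is, if for $W=(U;V)$
\begin{equation}\label{KL}
\|\nabla\Phi_\lambda(W)\|_F^2\ge\mu\big[\Phi_\lambda(W)-\min\Phi_\lambda\big]
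\quad\text{whenever }{\rm dist}(W,\mathcal W_\lambda)\le\delta .
\end{equation}
The \emph{modulus} $\mu$ gives the rate, and the \emph{radius} $\delta$ tells where it begins.

One group of results on \eqref{fac} concerns the absence of spurious critical points under the restricted isometry property (RIP) \cite{LZT}, for which sharp constants are now known \cite{OPY,MZ}. A second group concerns \eqref{KL}. Tao, Pan and Bi \cite{TPB} proved it for $r=r^*$ and almost all $\lambda$ under \emph{full} sampling, where $\Xh$ is obtained by thresholding the singular values of the data. Under partial sampling no such formula was available, and they obtained the exponent $1/2$ only at points satisfying a restrictive calmness condition. Josz and Ouyang \cite{JO} computed KL exponents under RIP for noiseless problems with $\lambda=0$, where over-parameterization raises the exponent to $3/4$. Error bounds under strict complementarity type hypotheses are given in \cite{ZS} for \eqref{cvx} and in \cite{Ding} for factorized semidefinite programs. Hypotheses of this type tend to hold generically \cite{DIL}, but genericity says nothing about the size of $\mu$ and $\delta$.

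The difficulty is that $\mu$ depends on single singular values of $\Xh$ and of the residual $\A^*(y-\A(\Xh))$. RIP gives $\rank(\Xh)=O(r^*)$ \cite{McRae}, but it does not control these values (Example \ref{ex}). For Gaussian measurements, exact rank recovery near the optimal sample size is known for sufficiently small noise and $\lambda$ \cite{VPF,CR}. For matrix completion it is known with a sample size quadratic in $r^*$ and polynomial in the condition number \cite{CCFMY}.

We remove this difficulty for Gaussian measurements by reducing partial sampling to full sampling. Our main result, Theorem \ref{main}, implies that
\[
\Xh=\mathop{\arg\min}_X\Big\{\frac12\|X-(M^*+\tau E)\|_F^2+\frac\lambda\kappa\|X\|_*\Big\},
\]
where $\tau,\kappa$ are explicit random scalars and \emph{every} event for the matrix $E$ is at most $2\sqrt{\pi p}$ times as likely as for a standard Gaussian matrix. On $\{\kappa\ge\kappa_0\}$ the factor improves to $2/\sqrt{\kappa_0}$. The theorem needs no condition on $p$, $M^*$ or $\lambda$, and the nuclear norm can be replaced by any convex semialgebraic function. From it we derive a spectral norm error bound and exact rank recovery down to the recovery threshold of the nuclear norm (Theorem \ref{err}), inequality \eqref{KL} with the optimal modulus in that regime (Theorem \ref{KL1}), and inequality \eqref{KL} with inverse polynomial constants in all regimes (Theorem \ref{KL2}).

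That regularized regression with a Gaussian design resembles denoising is a well-known principle. It has been established by approximate message passing \cite{BM} and by Gordon's min-max inequality \cite{Gordon,Stojnic,TOH,MM,CMW} for Lipschitz-type functionals of the estimator, and by Stein's method \cite{BZ} for one-dimensional marginals. Such statements do not determine a rank, or the distance from one singular value to a threshold. To our knowledge, a comparison valid for arbitrary events is new. Its proof takes the auxiliary loss from the min-max approach, but replaces Gordon's inequality by a pointwise comparison of Kac--Rice densities. Densities have been derived from optimality conditions before, for a fixed design \cite{Zhou}, and the Kac--Rice formula has been applied to empirical risk minimization on the exponential scale \cite{AMS}.

\medskip\noindent
{\bf Notation:} We assume $n\le m$. The singular values of $X$ are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$, and $\sigma_{n+1}(X):=0$. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms. The standard Gaussian measure on $\R^N$ is $\gamma_N$, and $\phi$ is its density. We put $\rho:=\sqrt n+\sqrt m$ and $L:=\max\{\|\A(ab^\T)\|:\|a\|=\|b\|=1\}$. A critical point is \emph{non-strict} if the Hessian there is positive semidefinite.

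\section{Preliminaries}

\subsection{Global minimizers of $\Phi_\lambda$ and the KL modulus}

Suppose that \eqref{cvx} has a unique solution $\Xh$, of rank $k\le r$ and with compact SVD $P\Sigma Q^\T$. It is well known (see \cite{LZT,TPB}) that
\[
\mathcal W_\lambda=\big\{[\widehat W\ \ 0]R:\ R\in\R^{r\times r}\text{ orthogonal}\big\},\qquad
\widehat W:=(P\Sigma^{1/2};Q\Sigma^{1/2}).
\]
The matrix $G:=\A^*(y-\A(\Xh))$ belongs to $\lambda\partial\|\Xh\|_*$. Define the gap $\gamma:=\lambda-\sigma_{k+1}(G)$ and the subspaces
\[
\mathcal T:=\{PB_1+B_2Q^\T: B_1\in\R^{k\times m},B_2\in\R^{n\times k}\},\qquad
\mathcal F:=\{PBQ^\T: B=B^\T\}.
\]
The next lemma quantifies the standard passage from strict complementarity to \eqref{KL}. Its proof is in Appendix A.

\begin{lemma}\label{det}
In this setting let $\gamma>0$ and $\alpha>0$. Then \eqref{KL} holds with $\mu=\mu_0/2$ and $\delta=\sqrt{\mu_0}/(4L)$, where $\mu_0=\gamma$ if $k=0$, and otherwise
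\begin{itemize}
\item[(i)] $\mu_0=\min\{\gamma,\alpha\sigma_k(\Xh)\}$, if $\|\A(X)\|^2\ge\alpha\|X\|_F^2$ on $\mathcal T$;
\item[(ii)] $\displaystyle\frac1{\mu_0}=\frac1\gamma+\frac{2+4\|\A\|^2\|\Xh\|/\gamma}{\alpha\sigma_k(\Xh)}$, if $\|\A(X)\|^2\ge\alpha\|X\|_F^2$ on $\mathcal F$.
\end{itemize}
\end{lemma}

\subsection{Gaussian matrices}

The following model is in force in Corollary \ref{red} and in Theorems \ref{err}, \ref{KL1} and \ref{KL2}.

\begin{assumption}
We have $[\A(X)]_i=\ip{A_i}{X}$, where the entries of $A_1,\dots,A_p$ are i.i.d. $N(0,1/p)$. The noise $\omega\sim N(0,\sigma_\omega^2I)$, $\sigma_\omega\ge0$, is independent of $\A$. Both $M^*$ and $\lambda$ are deterministic, and $\nu_0:=(\|M^*\|_F^2+p\sigma_\omega^2)^{1/2}>0$.
\end{assumption}

We use some classical facts \cite{DS,Gordon}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. A standard Gaussian $a\times b$ matrix $Y$ with $a\ge b$ satisfies $\sqrt a-\sqrt b\le\E\sigma_{\min}(Y)\le\E\|Y\|\le\sqrt a+\sqrt b$. Also, $\E L\le1+\rho/\sqrt p$. When $a=b$, we have $\P\{\sigma_{\min}(Y)\le s\}\le3s\sqrt a$ by \cite{SST}. Appendix B proves the following crude Wegner-type estimate.

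\begin{lemma}\label{weg}
Let $Z=M^*+sY$, where $s>0$ and $Y$ is standard Gaussian. The probability that $Z$ has a singular value in a given interval $\mathcal I$ is at most $nm|\mathcal I|/s$.
\end{lemma}

\section{Reduction to full sampling}

\subsection{General convex regularizers}

Let $N\ge2$ and $\theta\in\R^N$, let $h\colon\R^N\to(-\infty,\infty]$ be closed, proper, convex and semialgebraic, and let $A\in\R^{p\times N}$ have i.i.d. $N(0,1/p)$ entries. Consider
\begin{equation}\label{gen}
\min_{x\in\R^N}\Big\{\frac12\|A(\theta-x)\|^2+h(x)\Big\}.
\end{equation}
Noise will be included later as one more column of $A$. With $v:=\theta-x$, a point $x$ is optimal if and only if $g:=A^\T Av\in\partial h(x)$. To any pair $(v,g)$ with $\ip gv>0$ we attach
\begin{equation}\label{defs}
\nu=\|v\|,\quad\beta=\sqrt{\ip gv},\quad\kappa=\frac\beta\nu,\quad\tau=\frac\nu{\sqrt p},\quad
u=\frac g\beta,\quad\xi=\sqrt p\Big(u-\frac v\nu\Big),
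\end{equation}
and the orthogonal projector $\Pi$ onto $v^\perp$. At a solution we have $\beta=\|Av\|$ and
\begin{equation}\label{prox}
x+g/\kappa=\theta+\tau\xi,\qquad\text{so that}\qquad x={\rm prox}_{h/\kappa}(\theta+\tau\xi).
\end{equation}
Let $\mathcal R$ be the event that \eqref{gen} has a solution with $Av\ne0$.

\begin{theorem}\label{main}
On $\mathcal R$ the solution of \eqref{gen} is almost surely unique, and the quantities \eqref{defs} attached to it have the following properties.
\begin{itemize}
\item[(i)] For every Borel set $\mathcal B\subseteq\R^N$ and every $\kappa_0>0$,
\[
\P\{\mathcal R,\ \xi\in\mathcal B\}\le2\sqrt{\pi p}\;\gamma_N(\mathcal B),\qquad
\P\{\mathcal R,\ \xi\in\mathcal B,\ \kappa\ge\kappa_0\}\le\frac2{\sqrt{\kappa_0}}\;\gamma_N(\mathcal B).
\]
\item[(ii)] Let $\mathcal L\subseteq\R^N$ be a subspace that is a Borel function of $(x,g)$. Let $1\le d\le p-1$, and let $Y$ be a standard Gaussian $(p-1)\times d$ matrix. For every $s>0$,
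\[
\P\big\{\mathcal R,\ \dim\mathcal L\le d,\ \|Aw\|<s\|\Pi w\|\text{ for some }w\in\mathcal L\big\}
\le p\,\P\{\sigma_{\min}(Y)<s\sqrt p\}^{1/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step 1: the Kac--Rice formula.} Fix $t>0$. For $z\in\R^N$ put
\[
x(z)={\rm prox}_{h/t}(z),\qquad g(z)=t(z-x(z)),\qquad v(z)=\theta-x(z).
\]
The map $z\mapsto(x(z),g(z))$ is a bijection onto the graph of $\partial h$. Hence the solutions with $Av\ne0$ correspond to the zeros of
\[
F(z,A):=g(z)-A^\T Av(z)\quad\text{in the open set}\quad\mathcal Z:=\{z:\ip{g(z)}{v(z)}>0\}.
\]
At such a zero, the derivative of $A\mapsto A^\T Av$ in the direction $Avw^\T$ is $(\beta^2I+gv^\T)w$. The matrix $\beta^2I+gv^\T$ is invertible, so $F$ is a submersion in $A$ there.

The semialgebraic map $x(\cdot)$ is $C^1$ outside a closed semialgebraic set of dimension less than $N$. The zeros $(z,A)$ with $z$ in this set form a semialgebraic set of dimension less than $pN$. Almost no $A$ has such a zero, so we delete this set from $\mathcal Z$. On the rest, the Jacobian $S$ of $x(\cdot)$ is symmetric with $0\preceq S\preceq I$, and
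\[
D_zF=t(I-S)+A^\T AS .
\]
The zero set of $F$ is now a $C^1$ manifold of dimension $pN$. By Sard's theorem for its projection to $A$, almost surely all zeros are nondegenerate, hence isolated. The solutions of \eqref{gen} form a convex set on which $Av$ and $g$ are constant. This proves uniqueness.

Write $\widehat z$ for the zero. The coarea formula, applied to the two projections of the zero manifold (see \cite[Section 13.2]{BCSS}), gives for Borel $\psi\ge0$
\begin{equation}\label{KR}
\E\big[1_{\mathcal R}\,\psi(\widehat z,A^\T A)\big]
=\int_{\mathcal Z}f_v(g)\,\E\big[\psi(z,A^\T A)\,|\det D_zF|\ \big|\ A^\T Av=g\big]\,dz .
\end{equation}
Here $v=v(z)$, $g=g(z)$, and $f_v$ is the density of $A^\T Av$. The density and the conditional law are the versions continuous in $g$, which we compute next.

\medskip\noindent
{\bf Step 2: the law for a fixed $v\ne0$.} Let $g=A^\T Av$ and $e=Av/\|Av\|$, so that $u=A^\T e$. Then
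\[
\xi=(\sqrt p\,\kappa-\sqrt p)\frac v\nu+\sqrt p\,\Pi A^\T e,\qquad
A^\T A=uu^\T+H,\quad H:=A^\T(I-ee^\T)A .
\]
Since $A\Pi$ is independent of $Av$, the following three objects are independent: the scalar $\sqrt p\,\kappa$, which has the $\chi_p$ law; the vector $\sqrt p\,\Pi A^\T e$, which is standard Gaussian in $v^\perp$; and $pH$, which is a standard Wishart matrix on $v^\perp$ with $p-1$ degrees of freedom. In particular $H$ is independent of $g$.

The ratio of the $\chi_p$ density to the $N(\sqrt p,1)$ density at the point $\sqrt p\,\kappa$ is
\begin{equation}\label{ratio}
\varrho(\kappa)=\frac{\sqrt{2\pi}\,p^{(p-1)/2}e^{p/2}}{2^{p/2-1}\Gamma(p/2)}\,\kappa^{p-1}e^{-p\kappa}
=c_p\,\frac{(p\kappa)^{p-1}e^{-p\kappa}}{(p-1)!}.
\end{equation}
By the duplication formula, $c_p=\sqrt{2p}\,(2e/p)^{p/2}\,\Gamma(\frac{p+1}2)$. The Stirling-type bound $\Gamma(a+\frac12)\le\sqrt{2\pi}(a/e)^a$ gives $c_p\le2\sqrt{\pi p}$.

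The map $\Theta_v\colon g\mapsto\xi$ in \eqref{defs} is a diffeomorphism from $\{\ip gv>0\}$ onto $\{\ip\xi v>-\sqrt p\,\nu\}$. Its derivative is $\frac{\sqrt p}\beta\big(I-\frac{gv^\T}{2\beta^2}\big)$. Therefore
\begin{equation}\label{fv}
f_v(g)=J\,\varrho(\kappa)\,\phi(\xi),\qquad J:=\det D\Theta_v(g)=\tfrac12(\kappa\tau)^{-N}.
\end{equation}

\noindent
{\bf Step 3: the expected determinant.} Fix $z\in\mathcal Z$. For a positive semidefinite matrix $H'$ on $v^\perp$ put
\[
\D(H'):=\det\big(t(I-S)+(uu^\T+H')S\big)=\det\big(B+S^{1/2}H'S^{1/2}\big)\ge0,
\]
where $B:=t(I-S)+S^{1/2}uu^\T S^{1/2}\succeq0$. The two determinants agree by similarity if $S$ is invertible, and by continuity in general. We claim that
\begin{equation}\label{key}
\varrho(\kappa)\,\E\D(H)\le C(\kappa)\,\D(\kappa\Pi),\qquad
\big(\E\D(H)^2\big)^{1/2}\le p\,\E\D(H),
\end{equation}
where $C(\kappa):=2\min\{\sqrt{\pi p},\kappa^{-1/2}\}$.

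By continuity in $B$ we may assume $B\succ0$. Choose an orthonormal basis of $v^\perp$ that diagonalizes $\Lambda:=\Pi S^{1/2}B^{-1}S^{1/2}\Pi\succeq0$. Expanding in principal minors,
\begin{equation}\label{minors}
\D(H')=\det B\,\det(I+H'\Lambda)=\sum_{\mathcal J}b_{\mathcal J}\det H'_{\mathcal J\mathcal J},
\end{equation}
with coefficients $b_{\mathcal J}\ge0$ that do not depend on $H'$. Let $j=|\mathcal J|$. If $j\ge p$, then $\det H_{\mathcal J\mathcal J}=0$. Otherwise, by the Bartlett decomposition, $p^j\det H_{\mathcal J\mathcal J}$ is a product of independent $\chi^2_i$ variables, $i=p-j,\dots,p-1$. Its mean is $(p-1)!/l!$ with $l=p-1-j$, so \eqref{ratio} yields
\[
\varrho(\kappa)\,\E\det H_{\mathcal J\mathcal J}=c_p\cdot\frac{e^{-p\kappa}(p\kappa)^l}{l!}\cdot\kappa^j .
\]
The middle factor is a Poisson probability, and is at most $\min\{1,(2ep\kappa)^{-1/2}\}$ by \cite[Proposition A.2.7]{BHJ}. The last factor is $\det(\kappa\Pi)_{\mathcal J\mathcal J}$. Summing over $\mathcal J$ proves the first inequality in \eqref{key}. The second moment of each minor is at most $\prod_{i=1}^{p-1}(1+2/i)\le p^2$ times its squared mean. The triangle inequality in \eqref{minors} proves the second.

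By \eqref{KR}, \eqref{fv} and \eqref{key}, the law of $\widehat z=x+g/t$ on $\mathcal R$ has a density
\begin{equation}\label{dens}
\pi_t(z)=f_v(g)\,\E\D(H)\le C(\kappa)\,\phi(\xi)\,J\,\D(\kappa\Pi).
\end{equation}

\noindent
{\bf Step 4: the bound is a Gaussian change of variables.} For $\xi\in\R^N$ consider the convex function
\[
q_\xi(v):=\tfrac12\max\big\{0,\ \|v\|+\ip\xi v/\sqrt p\big\}^2 .
\]
If $\xi=\Theta_v(g)$, then $\|v\|+\ip\xi v/\sqrt p=\ip uv=\beta$. Hence
\[
\nabla q_\xi(v)=\beta u=g,\qquad\nabla^2q_\xi(v)=uu^\T+\kappa\Pi\succ0 .
\]
In particular, $\xi\mapsto\nabla q_\xi(v)$ is the inverse of $\Theta_v$.

Define $\Psi(z):=\Theta_{v(z)}(g(z))$ on $\mathcal Z$. If $\Psi(z)=\xi$, then $\nabla q_\xi(v(z))\in\partial h(x(z))$, so $x(z)$ minimizes $q_\xi(\theta-\cdot)+h$. As the Hessian above is positive definite, this minimizer is unique. Thus $\xi$ determines $x(z)$ and $g(z)$, and $\Psi$ is injective. Differentiating the identity $\nabla q_{\Psi(z)}(v(z))=g(z)$ gives
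\[
[D\Theta_v(g)]^{-1}D\Psi(z)=t(I-S)+(uu^\T+\kappa\Pi)S,
\]
so that $\det D\Psi=J\,\D(\kappa\Pi)$. Now \eqref{dens} reads $\pi_t\le C(\kappa)\,(\phi\circ\Psi)\det D\Psi$. By injectivity, the integral of $(\phi\circ\Psi)\det D\Psi$ over $\Psi^{-1}(\mathcal B)$ is at most $\gamma_N(\mathcal B)$. This proves (i).

For (ii), fix $z$ with $\dim\mathcal L\le d$. Since $\|Aw\|^2\ge(\Pi w)^\T H(\Pi w)$, the event in question forces the compression of $H$ to the fixed subspace $\Pi\mathcal L$ to have an eigenvalue below $s^2$. Under the Wishart law this has probability at most $\P\{\sigma_{\min}(Y)<s\sqrt p\}$. Apply the Cauchy--Schwarz inequality inside \eqref{KR}, then use the second bound in \eqref{key} and $\int\pi_t\le1$.
\end{proof}

We record how part (ii) will be used. At the solution, $\kappa\ip{v/\nu}{w}=\ip uw-\ip u{\Pi w}$. Moreover $|\ip uw|=|\ip{Av}{Aw}|/\beta\le\|Aw\|$ and $\Pi u=\Pi\xi/\sqrt p$. Hence, for all $w\in\R^N$,
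\begin{equation}\label{inj}
\|w\|\le\|\Pi w\|+\frac1\kappa\Big(\|Aw\|+\frac{|\ip\xi{\Pi w}|}{\sqrt p}\Big).
\end{equation}

\begin{remark}
{\bf(i)} The proof uses neither strong convexity nor concentration of $\kappa$ and $\tau$. The theorem covers, for instance, the $\ell_1$-norm, group norms, total variation and semidefinite constraints. A known nonsingular covariance of the rows of $A$ can be absorbed into $h$.

{\bf(ii)} Any property that fails for a Gaussian vector with probability $o(p^{-1/2})$ holds for $\xi$ with high probability, however irregular that property is.
\end{remark}

\subsection{The nuclear norm}

Problem \eqref{cvx} is the instance of \eqref{gen} with $N=nm+1$ and
\[
A=\Big[\A\ \ \frac\omega{\sqrt p\,\sigma_\omega}\Big],\qquad\theta=(M^*,\sqrt p\,\sigma_\omega),\qquad
h(X,x_0)=\begin{cases}\lambda\|X\|_*&\text{if }x_0=0,\\ \infty&\text{otherwise}.\end{cases}
\]
If $\sigma_\omega=0$, the last column is any independent $N(0,I/p)$ vector. We identify a matrix $X$ with $(X,0)$ and write $\xi=(E,\xi_0)$. The matrix part of $g$ is $G$, and
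\[
\nu^2=\|\Xh-M^*\|_F^2+p\sigma_\omega^2,\qquad\beta=\|y-\A(\Xh)\|.
\]
If $\beta=0$, then $G=0$, which forces $\Xh=0$ and $y=0$. So $\P(\mathcal R)=1$, and \eqref{prox} gives the following result.

\begin{corollary}\label{red}
Almost surely $\Xh$ is unique, $\Xh+G/\kappa=M^*+\tau E$, and $\Xh$ is obtained from $M^*+\tau E$ by soft thresholding its singular values at $\lambda/\kappa$. The density of $(E,\xi_0)$ is at most $2\sqrt{\pi p}\,\phi$.
\end{corollary}

\section{Error bound of critical points}

Let $r^*\ge1$ and
\[
p_0:=r^*(n+m-r^*)+r^*\rho^2\le3r^*(n+m).
\]
For $r^*=o(n)$ and $m\asymp n$, this is asymptotically the sample size below which nuclear norm minimization fails even without noise \cite{ALMT,DG}.

\begin{theorem}\label{err}
Let $\varepsilon\in(0,1)$, $p\ge p_0/(1-\varepsilon)^2$ and $\lambda\ge75\sigma_\omega\sqrt m/\varepsilon$. With probability at least $1-16\sqrt p\,e^{-\varepsilon^2m/72}$,
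\begin{equation}\label{errb}
\rank(\Xh)\le r^*,\qquad\|\Xh-M^*\|\le\frac{6\lambda}\varepsilon,\qquad
\sigma_{r^*+1}(G)\le\Big(1-\frac\varepsilon{16}\Big)\lambda .
\end{equation}
On this event, for every $r\ge r^*$, we have $UV^\T=\Xh$ at each global minimizer of $\Phi_\lambda$ and at each non-strict critical point with $\rank(UV^\T)<r$.
\end{theorem}

\begin{proof}
Let $P_*\Sigma_*Q_*^\T$ be a compact SVD of $M^*$. Let $\mathcal P$ be the orthogonal projector onto the space $\mathcal T$ built from $P_*,Q_*$, which has dimension $r^*(n+m-r^*)$. Put $\eta=\varepsilon/6$ and $\rho'=(1+\eta)\rho$, and consider the event
\begin{equation}\label{good}
\|E\|\le\rho',\qquad\|\mathcal PE-\rho'P_*Q_*^\T\|_F\le(1+2\eta)\sqrt{p_0},\qquad|\xi_0|\le\eta\sqrt{p_0}.
\end{equation}
Under $\gamma_N$ the middle norm has second moment at most $(1+\eta)^2p_0$, so by concentration \eqref{good} fails with probability at most $4e^{-\eta^2m/2}$. By Corollary \ref{red}, it holds with the stated probability. The rest of the proof is deterministic. Note that $\sqrt{r^*}\rho'\le\sqrt p$ and $|\xi_0|\le\sqrt p$.

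Write $D=M^*-\Xh$, so that $v=(D,\sqrt p\,\sigma_\omega)$. The last coordinate of $u=v/\nu+\xi/\sqrt p$ is at most $2$ in absolute value. Since $\beta^2=\ip gv$,
\begin{equation}\label{GD}
|\beta^2-\ip GD|\le2\beta\sqrt p\,\sigma_\omega\le2\beta\nu .
\end{equation}
As in Gaussian width estimates \cite{ALMT}, we use the subgradient $Y:=P_*Q_*^\T+(E-\mathcal PE)/\rho'$ of the nuclear norm at $M^*$. Monotonicity of the subdifferential gives $\lambda\ip YD\ge\ip GD$. Therefore
\[
\ip\xi v\ge\rho'\ip YD-\big(\|E-\rho'Y\|_F+|\xi_0|\big)\nu
\ge\frac{\rho'}\lambda\ip GD-\Big(1-\frac\varepsilon2\Big)\sqrt p\,\nu ,
\]
where we used $(1+3\eta)(1-\varepsilon)\le1-\varepsilon/2$. Insert this and \eqref{GD} into $\beta=\nu+\ip\xi v/\sqrt p$, and divide by $\beta$. With $\zeta:=\rho'\beta/(\lambda\sqrt p)$ we obtain
\begin{equation}\label{zeta}
\zeta+\frac\varepsilon{2\kappa}\le1+\frac{2\rho'\sigma_\omega}\lambda\le1+\frac\varepsilon{16}.
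\end{equation}
In particular $\kappa\ge\varepsilon/3$.

Monotonicity also gives $\ip GD\le\lambda\ip{P_*Q_*^\T}{D}\le\lambda\sqrt{r^*}\,\nu$. Dividing \eqref{GD} by $\beta\nu$, we get $\kappa\le2+\lambda\sqrt{r^*}/\beta\le2+1/\zeta$. If $\zeta\ge1/2$, then $\kappa\le4$, and \eqref{zeta} yields $\zeta\le1-\varepsilon/16$. So this last bound holds in every case.

Now $\tau\|E\|\le\tau\rho'=\zeta\lambda/\kappa$. By Weyl's inequality, $\sigma_{r^*+1}(M^*+\tau E)\le\zeta\lambda/\kappa$, which is below the threshold $\lambda/\kappa$. Corollary \ref{red} gives $\rank(\Xh)\le r^*$, $\sigma_{r^*+1}(G)\le\zeta\lambda$ and $\|D\|\le\tau\|E\|+\|G\|/\kappa\le2\lambda/\kappa$. This proves \eqref{errb}.

The claim about global minimizers follows from Section 2.1, and the remaining claim is standard. At a critical point $U^\T U=V^\T V$, so if $\rank(UV^\T)<r$ then $Wb=0$ for some unit vector $b$. Testing the Hessian on the directions $ab^\T$ shows that $\|\A^*(y-\A(UV^\T))\|\le\lambda$. Together with criticality, this is the optimality condition of \eqref{cvx}.
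\end{proof}

\begin{remark}
Inequality \eqref{errb} implies $\|\Xh-M^*\|_F\le6\sqrt{2r^*}\lambda/\varepsilon$. This is the order obtained in \cite[Theorem 3.1]{TPB} under a restricted condition number of at most $1.38$. Here the bound holds in the spectral norm, and no RIP or condition number of $M^*$ is involved.
\end{remark}

\section{KL property of exponent $1/2$}

\subsection{Sample size above the recovery threshold}

\begin{theorem}\label{KL1}
In the setting of Theorem \ref{err}, assume also that $\sigma_{r^*}(M^*)\ge12\lambda/\varepsilon$. With probability at least $1-16\sqrt p\,e^{-\varepsilon^2m/72}-2pe^{-p/400}$, we have $\rank(\Xh)=r^*$, and \eqref{KL} holds for every $r\ge r^*$ with
\[
\mu=\frac{\varepsilon\lambda}{1800},\qquad\delta=\frac{\sqrt{\varepsilon\lambda}}{360}.
\]
\end{theorem}

\begin{proof}
The statement is empty for $p<10$, so let $p\ge10$ and work on the event \eqref{good}. By \eqref{errb}, $\Xh$ has rank $r^*$, $\sigma_{r^*}(\Xh)\ge6\lambda/\varepsilon$ and $\gamma\ge\varepsilon\lambda/16$.

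Apply Theorem \ref{main}(ii) with $\mathcal L=\mathcal T$, $d=r^*(n+m-r^*)\le p/2$ and $s=1/10$. Since $\sqrt{p-1}-\sqrt d\ge\sqrt p/5$, outside an event of probability $pe^{-p/400}$ we have $\|\Pi X\|\le10\|\A(X)\|$ for all $X\in\mathcal T$. The matrix part of $\Pi X$ lies in $\mathcal T+\R M^*$, so its rank is at most $3r^*$. Hence
\[
|\ip\xi{\Pi X}|\le(3r^*\|E\|^2+\xi_0^2)^{1/2}\|\Pi X\|\le2\sqrt p\,\|\Pi X\|.
\]
By \eqref{inj} and $\kappa\ge\varepsilon/3$, it follows that $\|X\|_F\le(73/\varepsilon)\|\A(X)\|$ on $\mathcal T$. Finally, $L\le3$ outside an event of probability $e^{-p/2}$. Lemma \ref{det}(i) applies with $\mu_0\ge\min\{1/16,\,6/73^2\}\,\varepsilon\lambda\ge\varepsilon\lambda/900$.
\end{proof}

\begin{remark}
{\bf(i)} The order $\lambda$ is optimal. For a nonzero global minimizer $(U,V)$, the curve $(e^sU,e^{-s}V)$ satisfies $\|\nabla\Phi_\lambda\|_F^2=4\lambda(\Phi_\lambda-\min\Phi_\lambda)$.

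{\bf(ii)} If $p\ge Cr(n+m)$ for a large absolute constant $C$, then RIP holds with high probability. By \cite{LZT} and \eqref{errb}, every non-strict critical point is then a global minimizer. Within distance $\delta$ of $\mathcal W_\lambda$, a gradient step of length $1/\ell$, with $\ell$ a local Lipschitz constant of $\nabla\Phi_\lambda$, multiplies the objective gap by at most $1-\mu/(2\ell)$. The constants $\mu$ and $\delta$ do not depend on $r$, so over-parameterization does not cause the slowdown that it causes for $\lambda=0$ \cite{JO}.
\end{remark}

\subsection{Arbitrary sample size and regularization parameter}

We now drop all conditions on $p$ and $r^*$, and allow $\lambda$ to lie far below the noise level. The solution may then have large rank, and $\A$ need not be injective on $\mathcal T$.

\begin{theorem}\label{KL2}
There is an absolute constant $C$ with the following property. Let
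\[
K\ge\max\{2,\ m,\ p,\ \lambda/\nu_0,\ \nu_0/\lambda\}.
\]
With probability at least $1-1/K$, inequality \eqref{KL} holds for every $r\ge\rank(\Xh)$ with $\mu=\lambda K^{-C}$ and $\delta=\sqrt\lambda\,K^{-C}$.
\end{theorem}

\begin{proof}
By scaling we may take $\lambda=1$. The absolute constant $C$ may change from line to line. Let $k=\rank(\Xh)$.

\medskip\noindent
{\bf Step 1: a priori bounds.} We have $\E\|A\|_F^2=N$ and $\sqrt p\,\|y\|/\nu_0\sim\chi_p$. So $\|A\|\le K^C$ and $K^{-C}\le\|y\|\le K^C$ with probability at least $1-1/(3K)$. Comparing $\Xh$ with $0$ gives $\beta\le\|y\|$ and $\|\Xh\|_*\le\|y\|^2/2$. Either $\Xh=0$ or $\|G\|=1$, so $\beta\ge\min\{\|y\|,1/\|A\|\}$. Moreover $\beta/\|A\|\le\nu\le\nu_0+\|\Xh\|_*$ and $\|u\|\le\|A\|$. Thus, for some $b=K^C\ge2$,
\begin{equation}\label{apr}
b^{-1}\le\kappa,\tau\le b,\qquad N,\ \|u\|,\ \|\xi\|,\ \|g\|\le b .
\end{equation}

\noindent
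{\bf Step 2: the two spectral gaps.} The threshold $1/\kappa$ depends on $E$, so we first freeze it. Let $\eta=b^{-5}$. A geometric grid of at most $K^C$ deterministic pairs $(t,s)$ splits the event \eqref{apr} into cells on which
\[
\kappa\le t\le(1+\eta)\kappa,\qquad\tau\le s\le(1+\eta)\tau .
\]
Fix a cell and use \eqref{dens} with this $t$. Since $\kappa\Pi\preceq tI$, we have $\D(\kappa\Pi)\le t^N(1+\|u\|^2/t)$. Hence
\[
J\,\D(\kappa\Pi)\le(1+\eta)^{2N}(1+b^3)s^{-N}\le K^Cs^{-N}.
\]
By \eqref{prox}, $z-\theta=\tau\xi+(t^{-1}-\kappa^{-1})g$. So $\|z-\theta\|/s\le\|\xi\|+\eta b^3$, and $\|z-\theta\|^2/s^2\le\|\xi\|^2+2$. Therefore, on the cell,
\[
\pi_t(z)\le K^Cs^{-N}\phi\big((z-\theta)/s\big).
\]
The matrix part of $z$ is $\Xh+G/t$. Its singular values are $\sigma_i(\Xh)+1/t$ for $i\le k$, and $\sigma_i(G)/t$ for $i>k$. Let $a\in(0,1)$. If $\gamma\le a$, or if $k\ge1$ and $\sigma_k(\Xh)\le a$, then one of them is within $ab$ of the deterministic number $1/t$. By Lemma \ref{weg} and a sum over the cells, this happens together with \eqref{apr} with probability at most $K^Ca$. Outside a further event of probability $1/(3K)$, we thus have $\gamma\ge K^{-C}$ and, if $k\ge1$, $\sigma_k(\Xh)\ge K^{-C}$. For $k=0$, Lemma \ref{det} finishes the proof.

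\medskip\noindent
{\bf Step 3: conditioning on $\mathcal F$.} For small $X\in\mathcal F$,
\[
\|\Xh+X\|_*-\|\Xh\|_*=\ip GX=\ip{y-\A(\Xh)}{\A(X)} .
\]
Uniqueness of $\Xh$ therefore makes $\A$ injective on $\mathcal F$. So $\mathcal L:=\{X\in\mathcal F:\ip{PQ^\T}{X}=0\}$ has dimension at most $p-1$. If $p\ge2$, apply Theorem \ref{main}(ii) with $d=p-1$ and with $s=K^{-C}$ so small that $p\sqrt{3ps}\le1/(3K)$. Outside an event of that probability, \eqref{inj} and \eqref{apr} give $\|X\|_F\le K^C\|\A(X)\|$ on $\mathcal L$. For $p=1$ this is trivial.

Write a general $X\in\mathcal F$ as $cPQ^\T+X_0$ with $X_0\in\mathcal L$. Then $k|c|=|\ip GX|\le\beta\|\A(X)\|$. Hence $\|\A(X_0)\|\le K^C\|\A(X)\|$, and $\|X\|_F\le K^C\|\A(X)\|$. Lemma \ref{det}(ii) now applies with $\mu_0\ge K^{-C}$ and $L\le\|A\|\le K^C$.
\end{proof}

Step 3 shows that $k(k+1)/2\le p$ almost surely. So the condition $r\ge\rank(\Xh)$ is automatic when $r\ge\min\{n,\sqrt{2p}\}$.

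The next example shows that no RIP constant independent of the rank can replace randomness in these theorems. It also shows that the ``almost all $\lambda$'' conclusion of \cite{TPB} does not extend to over-parameterized problems under RIP.

\begin{example}\label{ex}
Let $n=m\ge r>k\ge2$, $M^*=\sum_{i\le k}e_ie_i^\T$, $F=e_{k+1}e_{k+1}^\T$ and $\omega=0$. Choose $\A$ with
\[
\A^*\A(X)=X+k^{-1}\big(\ip FXM^*+\ip{M^*}XF\big).
\]
Its isometry constant over all matrices is $k^{-1/2}$. For every $\lambda\in(0,1)$ the solution is $\Xh=(1-\lambda)M^*$, with $G=\lambda(M^*+F)$. For small $s>0$, let $U_s=V_s$ be the nonnegative diagonal factors of $\Xh+s^2(F-M^*/k)$. Since $\A^*\A(F-M^*/k)=(1-1/k)F$,
\[
\Phi_\lambda(U_s,V_s)-\min\Phi_\lambda=\tfrac12(1-1/k)s^4,\qquad
\|\nabla\Phi_\lambda(U_s,V_s)\|_F^2=2(1-1/k)^2s^6 .
\]
Thus the KL exponent is at least $3/4$ for all $\lambda\in(0,1)$.
\end{example}

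\section{Conclusion}

A regularized least squares estimator with Gaussian measurements is a denoising estimator whose noise has a density dominated by a small multiple of the Gaussian one. For the squared F-norm regularized factorization, this gives the KL property of exponent $1/2$ with inverse polynomial constants at every sample size. Above the recovery threshold it gives the exact rank, a spectral norm error bound and the optimal modulus.

The results have three limitations. The reduction uses Gaussianity in an essential way. It also uses the convexity of \eqref{cvx}, so it does not treat saddle points or the case $r<\rank(\Xh)$. Finally, the exponent $C$ in Theorem \ref{KL2} has not been optimized.

\bigskip\noindent
{\bf\large Appendix A: The proof of Lemma \ref{det}.}

\medskip\noindent
Let $\Xi=\begin{pmatrix}\lambda I&-G\\-G^\T&\lambda I\end{pmatrix}$. Its kernel is the column space of $(P;Q)$, and its other eigenvalues are at least $\gamma$. After a rotation, we may assume that $\overline W=(\overline U;\overline V)=[\widehat W\ \ 0]$ is a point of $\mathcal W_\lambda$ nearest to $W$. Then $\overline W^\T\Delta$ is symmetric for $\Delta=(\Delta_U;\Delta_V):=W-\overline W$. Consequently
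\[
\Delta=\Delta^0+\Delta^1,\qquad\Delta^0=[(PB;QB)\ \ 0],\qquad(P;Q)^\T\Delta^1=0,
\]
with $\Sigma^{1/2}B$ symmetric. Split $T:=\overline U\Delta_V^\T+\Delta_U\overline V^\T$ accordingly as $T_0+T_1$. Then $T_0=P(\Sigma^{1/2}B^\T+B\Sigma^{1/2})Q^\T\in\mathcal F$, and
\[
\|T_0\|_F^2=2\|B\Sigma^{1/2}\|_F^2+2\,{\rm tr}\big((\Sigma^{1/2}B)^2\big)\ge\sigma_k(\Xh)\|\Delta^0\|_F^2 .
\]
The matrix $P^\T T_1Q$ is skew-symmetric, so $T_1\perp T_0$. Also $\|T_1\|_F^2\le2\|\Xh\|\,\|\Delta^1\|_F^2$. Put
\[
\mathcal Q:=\|\A(T)\|^2+\ip\Xi{\Delta\Delta^\T}\ge\|\A(T)\|^2+\gamma\|\Delta^1\|_F^2 .
\]
We claim that $\mathcal Q\ge\mu_0\|\Delta\|_F^2$. This is immediate for $k=0$ and in case (i). In case (ii) it follows from $\|\Delta^1\|_F^2\le\mathcal Q/\gamma$ and
\[
\alpha\sigma_k(\Xh)\|\Delta^0\|_F^2\le2\|\A(T)\|^2+2\|\A(T_1)\|^2\le\big(2+4\|\A\|^2\|\Xh\|/\gamma\big)\mathcal Q .
\]

Let $a=\A(\Delta_U\Delta_V^\T)$. Since $\Xi\overline W=0$, we have the exact expansion
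\[
\Phi_\lambda(\overline W+s\Delta)-\min\Phi_\lambda=\frac{s^2}2\mathcal Q+s^3\ip{\A(T)}a+\frac{s^4}2\|a\|^2 .
\]
If $\|\Delta\|_F\le\delta$, then $\|a\|\le L\|\Delta_U\Delta_V^\T\|_*\le L\|\Delta\|_F^2/2\le\sqrt{\mathcal Q}/8$. Evaluating the expansion and its derivative at $s=1$ gives
\[
\Phi_\lambda(W)-\min\Phi_\lambda\le\frac{81}{128}\mathcal Q,\qquad\ip{\nabla\Phi_\lambda(W)}\Delta\ge\frac58\mathcal Q .
\]
Hence $\|\nabla\Phi_\lambda(W)\|_F^2\ge\frac{25}{64}\mu_0\mathcal Q\ge\frac{\mu_0}2[\Phi_\lambda(W)-\min\Phi_\lambda]$.\hfill$\Box$

\bigskip\noindent
{\bf\large Appendix B: The proof of Lemma \ref{weg}.}

\medskip\noindent
Almost surely the singular values of $Z$ are simple and positive. Each $\sigma_i$ then has a gradient of unit F-norm, so $\sum_{j,l}|\partial\sigma_i/\partial Z_{jl}|\ge1$. The probability in question is therefore at most
\[
\sum_{j,l}\ \E\sum_i\Big|\frac{\partial\sigma_i}{\partial Z_{jl}}\Big|\,1_{\{\sigma_i(Z)\in\mathcal I\}} .
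\]
Condition on all entries except $x=Z_{jl}$. Almost surely the singular values are simple for all but finitely many $x$. The polynomial $\det(ZZ^\T-c^2I)$ has degree at most two in $x$, because only one rank-one summand of $ZZ^\T$ involves $x$. It vanishes identically for only finitely many $c$. So for almost every $c$, at most two pairs $(i,x)$ satisfy $\sigma_i(Z)=c$. The one-dimensional area formula gives
\[
\sum_i\int\Big|\frac{\partial\sigma_i}{\partial x}\Big|\,1_{\{\sigma_i\in\mathcal I\}}\,dx\le2|\mathcal I|.
\]
The density of $x$ is at most $1/(\sqrt{2\pi}\,s)$. Summing over $(j,l)$ completes the proof.\hfill$\Box$

\end{document}
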